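# Withheld Negative Samples in Peer-to-peer Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In peer-to-peer matrix factorization, a user can save communication by training on several negative samples and broadcasting only some of them. This has been reported to outperform centralized training. We ask what the algorithm converges to on stationary data. For the inner product model we show that, almost surely, either its parameters are unbounded or its predictions vanish wherever updates are lost. If each user loses updates uniformly over the items, we determine the asymptotics without assuming bounded iterates. For generic ratings, an explicit set of starting points and small learning rates, the following holds with high probability. The item vectors grow like the square root of the accumulated learning rate, the user vectors shrink and become isotropic, and the predictions converge to a stationary point of the *centralized* loss. This remains true if no negative sample is ever sent. Uniformity is necessary for reaching the centralized solution. We also show that the model with biases generically has no equilibrium.

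**Categories and Subject Descriptors**

H.3.3 [**Information Storage and Retrieval**]: Information filtering; I.2.6 [**Artificial Intelligence**]: Learning

**Keywords**

Collaborative filtering, Peer-to-peer networks, Negative sampling, Stochastic approximation

## 1. INTRODUCTION

Top-K recommenders are commonly trained on visited items together with randomly drawn negative samples. In a peer-to-peer system the negative samples make up most of the traffic, because every updated item vector has to reach the other users. It is therefore tempting to withhold some of them.

Bán, Kocsis and Pálovics [3] tried this in their online peer-to-peer algorithm. When all users were targeted and received vectors replaced the local ones, sending only part of the negative samples gave better rankings than the centralized algorithm. They left the effect unexplained. Their convergence proof does not cover this protocol, since it needs the communication to be independent of the current observation.

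In this paper we ask what the protocol converges to. One might expect a stationary point of a loss with less weight on the negative samples. However, a user vector is trained on all the negative samples of its owner, while an item vector retains mostly those that were broadcast. The two factors descend different losses, and their disagreement drives the model along the symmetry $(U,V)\mapsto(U/a,aV)$.

Let $t_n$ denote the accumulated learning rate. We first show, for arbitrary data, that the parameters can stay bounded only if the affected predictions collapse to zero. Our main result concerns the case where user $u$ loses updates at a rate $\delta_u$ that does not depend on the item. With $\Lambda=\operatorname{diag}(\delta_u)$, we prove

$$U_nV_n^T\to X_*,\qquad \frac{V_nV_n^T}{t_n}\to 2X_*^T\Lambda X_*,\qquad 2t_n\,U_n^T\Lambda U_n\to I,$$

where $X_*$ is a stationary point of the centralized loss, with the negative samples at *full* weight. The last limit does not involve the ratings. It says that the protocol whitens the private user vectors, although no peer sees more than one of them.

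Section 2 reviews earlier work, and Section 3 describes the protocol and its mean field. Divergence is proved in Section 4 and the main theorem in Section 5. Section 6 treats generic ratings, non-uniform withholding and biases. Section 7 concludes.

## 2. RELATED RESEARCH

The analysis in [3] builds on distributed stochastic approximation [4]. The closest general result is due to Morral, Bianchi and Fort [11], who allow the communication to depend on the observations and show that this can move the limit points. We follow them in averaging the local copies with the left Perron vector of the mean communication matrix. Their convergence theorem assumes bounded iterates. We show that this assumption fails for the present protocol unless predictions collapse, and we obtain convergence without it.

Gradient flow on a factor model conserves $V^TV-U^TU$ [7], and finite learning rates perturb such laws [10]. Recently, Pashakhanloo and Zavatone-Veth [13] derived effective dynamics for a directed drift of this matrix in linear autoencoders. That drift comes from gradient noise and is of second order in the learning rate. The drift studied here is of first order, so it survives square-summable learning rates. The idea that growing norms act as a learning rate schedule is known from normalized networks [2].

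In federated learning, missing negative samples have been compensated by a regularizer [14] or by a different loss [12], and the withholding of positive updates has been studied empirically [1]. In our setting the users do have negative samples, and no compensation is applied. We use the familiar fact that uniformly weighted negative samples enter the gradient only through a Gram matrix [8, 9]. We are not aware of earlier work showing that this term can be omitted from the item update without changing the stationarity conditions of the limiting predictions, or that omitting it whitens the other factor.

## 3. ONLINE PEER-TO-PEER RANKING

There are $N\ge2$ users and $M$ items, and the latent dimension is $d\le\min(N,M)$. User $u$ stores a private vector $U_u\in\mathbb R^d$ and a copy $V_j^u$ of each item vector. All users start with the same copies. The local prediction is $\hat r_{uj}=U_u^TV_j^u$. Biases are added in Section 6.

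At step $n=0,1,\dots$, a user $u$ visits an item $i$, gives it a rating $r$, and draws a set $\mathcal N$ of negative samples. A subset $\mathcal W\subset\mathcal N$ is withheld. The user computes

$$e_j=\mathbb I_{(j=i)}(r-\hat r_{uj})-\mathbb I_{(j\in\mathcal N)}\hat r_{uj}$$

and makes the simultaneous gradient updates

$$U_u\leftarrow U_u+\gamma_n\sum_je_jV_j^u,\qquad V_j^u\leftarrow V_j^u+\gamma_ne_jU_u. \tag{1}$$

Then, for each $j\in\mathcal I=\{i\}\cup(\mathcal N\setminus\mathcal W)$, the vector $V_j^u$ overwrites all other copies of item $j$.

We consider two variants.

- The *keeping* variant is the one just described, with $i\notin\mathcal W$. It is the protocol of [3] with all users targeted and mixing coefficient $\beta=0$.
- In the *discarding* variant, the withheld negative samples are left out of the item update in (1). They still enter the user update.

If $\mathcal W$ is always empty, both variants reduce to the centralized algorithm. The following assumption is in force throughout.

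**ASSUMPTION 1.**

- *The tuples $(u,i,r,\mathcal N,\mathcal W)$ are i.i.d., and $r$ is bounded.*
- *Every item is sent with positive probability.*
- *$\gamma_n=\gamma(n+1)^{-\alpha}$, where $0<\gamma\le1$ and $3/4<\alpha\le1$.*

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|$ for the spectral norm, $\sigma_d$ for the $d$-th largest singular value, and $\circ$ for the entrywise product. Define

$$P_{uj}=\mathbb E\big[r\,\mathbb I_{(u\text{ active},\,i=j)}\big],\qquad A_{uj}=\mathbb P(u\text{ active},\,i=j)+\mathbb P(u\text{ active},\,j\in\mathcal N).$$

Up to an additive constant, the centralized loss of a prediction matrix $X$ is

$$L(X)=\tfrac12\langle A,X\circ X\rangle-\langle P,X\rangle .$$

Let $w_{uj}=\mathbb P(u\text{ active},\,j\in\mathcal W)$ and $\pi_{uj}=\mathbb P(u\text{ active}\mid j\in\mathcal I)$. The rate at which updates are lost is

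$$D_{uj}=w_{uj}(1-\pi_{uj})\ \text{ (keeping)},\qquad D_{uj}=w_{uj}\ \text{ (discarding)}.$$

The factor $1-\pi_{uj}$ is the probability that somebody else is the next to send item $j$.

Let $U$ have rows $U_u^T$, and let $V$ have rows $V_j^T$, where $V_j=\sum_u\pi_{uj}V_j^u$. Put

$$X=UV^T,\quad G=U^TU,\quad H=V^TV,\quad K=VV^T,\quad Q=H-G,$$

$$E=P-A\circ X,\qquad F=E+D\circ X .$$

A subscript $n$ denotes the value before step $n$, and $\Delta$ denotes the increment in that step. A dot denotes the derivative along the mean field

$$\dot U=EV,\qquad \dot V=F^TU. \tag{2}$$

Since $V$ will be unbounded, we need to know how the error in (2) depends on its size. Let

$$t_n=1+\sum_{k<n}\gamma_k,\qquad \ell_n=\log(n+2),\qquad \varepsilon_n=\gamma_n\ell_nt_n .$$

Then $t_n\to\infty$, and $\alpha>3/4$ gives $\sum_n\varepsilon_n^2=O(\gamma^2)$.

The age of an item is the number of steps since it was last sent, or since the start if it has never been sent. We call the item *overdue* at time $n$ if its age exceeds $c\ell_n$. If each item is sent with probability at least $s>0$, then some item is ever overdue with probability at most $M\sum_n(1-s)^{c\ell_n}$. This tends to zero as $c\to\infty$.

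Given $R$ and $c$, let $\nu$ be the first time at which $|U|>R$, or some $|\hat r_{uj}|>R$, or some item is overdue. Constants $C$ may depend on $R$, $c$, $\alpha$, the data distribution and the starting point, but not on $n$ or $\gamma$. We write $\mathbb E_n$ for expectation given the past.

**LEMMA 1.** *For $n\le\nu$, every copy satisfies $|V_j^u|^2\le Ct_n$ and $|V_j^u-V_j|\le C\gamma_n\ell_n$. For $n<\nu$,*

$$|\Delta U|\le C\gamma_n\sqrt{t_n},\qquad |\mathbb E_n\Delta U-\gamma_nEV|\le C\gamma_n^2\ell_n\sqrt{t_n},$$

$$|\Delta V|\le C\gamma_n\ell_n,\qquad |\mathbb E_n\Delta V-\gamma_nF^TU|\le C\gamma_n^2\ell_n .$$

PROOF. A step $k<\nu$ adds a vector $\gamma_keU_u$ with $|e|\le C$ to a copy. The squared norm of that copy grows by $2\gamma_ke\hat r_{uj}+\gamma_k^2e^2|U_u|^2\le C\gamma_k$. Overwriting does not increase the largest norm among the copies, so the first bound follows.

At time $n\le\nu$, the copies of each item were equal at most $c\ell_n+1$ steps ago. The learning rates since then are at most $C\gamma_n$. This gives the second bound, and hence $|\hat r_{uj}-X_{uj}|\le C\gamma_n\ell_n$ for $n<\nu$. The estimates for $U$ now follow from (1), since

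$$\mathbb E_n\Delta U_u=\gamma_n\sum_j(P_{uj}-A_{uj}\hat r_{uj})V_j^u .$$

In the keeping variant, if $u$ is active, then

$$\Delta V_j=\mathbb I_{(j\in\mathcal I)}(V_j^u-V_j)+\gamma_ne_jU_u+\gamma_n\mathbb I_{(j\in\mathcal W)}(1-\pi_{uj})\hat r_{uj}U_u .$$

The first term has conditional mean zero by the choice of $\pi$. In the discarding variant all copies agree, and the same formula holds without the factor $1-\pi_{uj}$. In both cases

$$\mathbb E_n\Delta V_j=\gamma_n\sum_u\big(P_{uj}-(A_{uj}-D_{uj})\hat r_{uj}\big)U_u ,$$

and the estimates for $V$ follow. □

**LEMMA 2.** *Let $\Phi$ be a function of $Z=(X,G,H,K)$, and let $\tau\le\nu$ be a stopping time. Suppose that for $n<\tau$ the first two derivatives of $\Phi$ are bounded by a constant $C$ on the segment $[Z_n,Z_{n+1}]$. Then*

$$\Phi_{n\wedge\tau}=\Phi_0+\sum_{k<n\wedge\tau}\gamma_k\dot\Phi_k+\zeta_n ,$$

*where $\zeta_n$ converges almost surely and $\mathbb E\sup_n|\zeta_n|\le C\gamma$.*

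PROOF. The entries of $Z$ are quadratic in $(U,V)$. For $n<\nu$ we have $|U|\le R$ and $|V|\le C\sqrt{t_n}$, so expanding the products and using Lemma 1 gives

$$|\Delta Z|\le C\varepsilon_n,\qquad |\mathbb E_n\Delta Z-\gamma_n\dot Z|\le C\varepsilon_n^2 . \tag{3}$$

By Taylor's formula, the same bounds hold for $\Phi$ when $n<\tau$. Thus $\zeta_n$ is the sum of a martingale with increments at most $C\varepsilon_n$ and a series with terms at most $C\varepsilon_n^2$. The claims follow from $L^2$ martingale convergence and Doob's inequality. □

We also use a standard deterministic fact.

**LEMMA 3.** *Let $x_n$ stay in a compact set and satisfy $x_{n+1}-x_n=a_ny_n+\xi_n$, where $y_n$ is bounded, $\sum\xi_n$ converges, $a_n>0$ and $\sum a_n=\infty$. If $f\ge0$ is continuous on that set and $\sum a_nf(x_n)<\infty$, then $f(x_n)\to0$.*

PROOF. Fix $\eta>0$. By uniform continuity there is a $\theta>0$ such that, for all large $n$, we have $|f(x_k)-f(x_n)|\le\eta$ whenever $k\ge n$ and $a_n+\dots+a_{k-1}\le\theta$. The $a_k$ with these indices add up to more than $\theta$. Hence $f(x_n)\ge2\eta$ forces $\sum_{k\ge n}a_kf(x_k)\ge\theta\eta$, which is possible for only finitely many $n$. □

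## 4. DIVERGENCE

In this section the data distribution and the starting point are arbitrary.

**THEOREM 1.** *Almost surely, either the parameters are unbounded, or $\hat r_{uj}\to0$ for every pair with $D_{uj}>0$. Moreover, almost surely on the event that $U_n$ is bounded and the predictions converge to a matrix $X_*$,*

$$\frac{|V_n|^2}{t_n}\to2\langle D,X_*\circ X_*\rangle,\qquad \frac{K_n}{t_n}\to F_*^TX_*+X_*^TF_*, \tag{4}$$

*where $F_*$ is the value of $F$ at $X_*$.*

PROOF. Up to a null set, the event that $U_n$ and the predictions are bounded is the union of the events $\{\nu=\infty\}$ over integers $R$ and $c$. We may therefore work on one of these events. From (2),

$$\operatorname{tr}\dot Q=2\langle F-E,X\rangle=2\langle D,X\circ X\rangle,\qquad \dot K=F^TX+X^TF .$$

By Lemma 2, the sequences

$$|V_n|^2-|U_n|^2-2\sum_{k<n}\gamma_k\langle D,X_k\circ X_k\rangle\qquad\text{and}\qquad K_n-\sum_{k<n}\gamma_k\dot K_k \tag{5}$$

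converge. By Lemma 1, $\hat r_{uj}-X_{uj}\to0$. If the predictions converge, dividing (5) by $t_n$ gives (4).

If all parameters are bounded, then (5) gives $\sum\gamma_k\langle D,X_k\circ X_k\rangle<\infty$. In this case $\dot X$ is bounded, so Lemmas 2 and 3 applied to $X_n$ yield $\langle D,X_n\circ X_n\rangle\to0$. □

In particular, if all entries of $D$ are positive, however small, then a bounded run predicts zero everywhere in the limit.

## 5. CONVERGENCE

We now show that the predictions can converge while the parameters diverge. We make two further assumptions: (1) each user loses updates uniformly over the items, and (2) the centralized problem is not degenerate.

**ASSUMPTION 2.** *There are numbers $\delta_u>0$ such that $D_{uj}=\delta_u$ for all $u$ and $j$.*

Let $\Lambda=\operatorname{diag}(\delta_u)$, $\delta=\min_u\delta_u$ and $\omega=\max_u\delta_u-\delta$. Since $A_{uj}\ge D_{uj}\ge\delta$, the loss $L$ is strongly convex in $X$. The mean field becomes

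$$\dot U=EV,\qquad \dot V=E^TU+VS,\qquad\text{where } S=U^T\Lambda U. \tag{6}$$

It differs from the centralized flow by the term $VS$, which changes the basis of the column space of $V$ but not the space itself.

For $Q\succ0$, define

$$T=\operatorname{tr}Q^{-1},\qquad \phi=1/T,\qquad \Psi=L(X)+\frac\delta4|G|^2+T .$$

We will use the inequalities

$$\lambda_{\min}(Q)/d\le\phi\le\lambda_{\min}(Q),\qquad |G|^2\le\operatorname{tr}(GH)=|X|^2 . \tag{7}$$

The stationary predictions of the centralized problem with an item matrix of full rank form the set

$$\mathcal C=\{UV^T:\ \operatorname{rank}V=d,\ EV=0,\ E^TU=0\}.$$

**ASSUMPTION 3.** *The set $\mathcal C$ is finite, and every $X\in\mathcal C$ with $L(X)\le\Psi_0$ has rank $d$.*

**THEOREM 2.** *Let Assumption 2 hold. For every $B\ge0$ there is a $\kappa\ge0$, with $\kappa=0$ if all $\delta_u$ are equal, that has the following property. Suppose that $|X_0|\le B$, $Q_0\succ\kappa I$ and Assumption 3 holds. Then, with probability tending to one as $\gamma\to0$, the predictions converge to a matrix $X_*\in\mathcal C$ of rank $d$, and*

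$$\frac{V_nV_n^T}{t_n}\to2X_*^T\Lambda X_*,\qquad 2t_n\,U_n^T\Lambda U_n\to I_d . \tag{8}$$

For instance, one may start from $U_0=0$ and any $V_0$ with $\sigma_d(V_0)^2>\kappa$. The proof rests on two monotonicity properties of (6).

**LEMMA 4.** *Let Assumption 2 hold. Suppose that $\|X\|\le R_0$ and $Q\succeq qI$, where $R_0,q>0$ satisfy*

$$2\delta q^2\ge\omega R_0^2,\qquad 4\delta q\ge\omega^2R_0^4 . \tag{9}$$

*Then*

$$\dot\Psi\le-\tfrac12|EV|^2-|E^TU|^2,\qquad \dot\phi\ge\frac\delta d\,\sigma_d(X)^2 .$$

PROOF. The $d$ largest eigenvalues of $X^TX$ are the eigenvalues of $H^{1/2}GH^{1/2}$. Therefore

$$\sigma_d(X)^2H^{-1}\preceq G\preceq R_0^2H^{-1}\preceq R_0^2Q^{-1}, \tag{10}$$

and in particular $\|G\|\le R_0^2/q$. Write $S=\delta G+G'$, so that $0\preceq G'\preceq\omega G$. By (6), $\dot Q=HS+SH$.

Let $z$ be a unit eigenvector of $Q$ with eigenvalue $\lambda$, and put $g=z^TGz$ and $g'=z^TG'z$. Since $Hz=\lambda z+Gz$,

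$$z^T\dot Qz=2\delta\lambda g+2\delta|Gz|^2+2\lambda g'+2\langle Gz,G'z\rangle .$$

The last term is at least $-\delta|Gz|^2-|G'z|^2/\delta$. By (9), $|G'z|^2\le\omega\|G\|g'\le2\delta\lambda g'$. Hence

$$z^T\dot Qz\ge2\delta\lambda g+\delta|Gz|^2 . \tag{11}$$

The right side is at least $\delta g(\lambda+g)=\delta g\,z^THz$. By (10) and the inequality $(z^TH^{-1}z)(z^THz)\ge1$, this is at least $\delta\sigma_d(X)^2$. Summing over an orthonormal eigenbasis $z_1,\dots,z_d$ of $Q$ gives

$$\dot\phi=\frac{\sum_k\lambda_k^{-2}z_k^T\dot Qz_k}{\big(\sum_k\lambda_k^{-1}\big)^2}\ge\frac\delta d\,\sigma_d(X)^2 .$$

Keeping only the first term on the right of (11), and using (10), we also get

$$\dot T\le-2\delta\operatorname{tr}(Q^{-1}G)\le-2\delta|G|^2/R_0^2 . \tag{12}$$

Next, (6) gives $\dot L=-|EV|^2-|E^TU|^2-\langle EV,US\rangle$, while the derivative of $\frac\delta4|G|^2$ is $\delta\langle EV,UG\rangle$. Consequently

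$$\dot\Psi=-|EV|^2-|E^TU|^2-\langle EV,UG'\rangle+\dot T\le-\tfrac12|EV|^2-|E^TU|^2+\tfrac12|UG'|^2+\dot T .$$

By (9), $\frac12|UG'|^2\le\frac12\omega^2\|G\|\,|G|^2\le2\delta|G|^2/R_0^2$. Together with (12), this proves the lemma. □

PROOF OF THEOREM 2. We first fix the constants. If $\omega>0$, we require $\kappa\ge1$. Then (7) gives $\Psi_0\le\max_{|X|\le B}L(X)+\delta B^2/4+d$. So there is an $R_0\ge1$, independent of $\kappa$, such that

$$L(X)\le\Psi_0+1\quad\text{implies}\quad|X|\le R_0 .$$

Put $q=\phi_0/2\ge\kappa/(2d)$, and take $\kappa$ large enough for (9) to hold. If $\omega=0$, then (9) is automatic. In that case we take $\kappa=0$, keep $q=\phi_0/2$, and let $R_0$ depend on the starting point.

By Assumption 3, there is an $\eta\in(0,\min(1,q)]$ such that every $X\in\mathcal C$ with $L(X)\le\Psi_0+\eta$ has rank $d$. We define $\nu$ with $R=dR_0+1$.

*Step 1: the predictions stay bounded.* Let $\tau$ be the minimum of $\nu$ and the first time at which $|X|>R_0$ or $\lambda_{\min}(Q)<q$. For small $\gamma$ and $n<\tau$, (3) and (7) show that on the segment $[Z_n,Z_{n+1}]$ we have $Q\succeq\frac q2I$, with $X$ and $G$ bounded. So the first two derivatives of $\Psi$ are bounded there.

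The same holds for $\phi$. Its first and second derivatives in a symmetric direction $W$ are

$$\phi^2\operatorname{tr}(Q^{-2}W)\qquad\text{and}\qquad 2\phi^3\big(\operatorname{tr}(Q^{-2}W)\big)^2-2\phi^2\operatorname{tr}(Q^{-2}WQ^{-1}W).$$

These are at most $|W|$ and $4T|W|^2$ in absolute value, and $T\le2d/q$.

Apply Lemma 2 to $\Psi$ and $\phi$. Let $\mathcal A$ be the event that no item is ever overdue and both error sequences stay in $[-\eta,\eta]$. Choosing first $c$ large and then $\gamma$ small makes $\mathbb P(\mathcal A)$ arbitrarily close to one. On $\mathcal A$, Lemma 4 gives, for every finite $n\le\tau$,

$$L(X_n)\le\Psi_n\le\Psi_0+\eta,\qquad \lambda_{\min}(Q_n)\ge\phi_n\ge q . \tag{13}$$

Thus $|X_n|\le R_0$ and $|U_n|^2\le\sqrt d\,|G_n|\le dR_0$. By Lemma 1, every prediction is at most $R_0+C\gamma\le R$ in absolute value when $\gamma$ is small. No stopping condition holds at time $n$, so $\tau=\infty$.

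From now on we work on $\mathcal A$ and ignore null sets. Since $\Psi$ is bounded below, Lemmas 2 and 4 show that $\Psi_n$ converges and

$$\sum_n\gamma_n\big(|E_nV_n|^2+|E_n^TU_n|^2\big)<\infty . \tag{14}$$

*Step 2: the item matrix grows in every direction.* For an orthogonal projection $\Pi$ of rank $d$ and a matrix $X$ with $X\Pi=X$, put

$$\rho(X,\Pi)=|E\Pi|^2+|E^TX|^2 .$$

If $\rho(X,\Pi)=0$, then $X\in\mathcal C$. To see this, take for $V$ an orthonormal basis of the range of $\Pi$, and set $U=XV$.

The pairs $(X,\Pi)$ with $L(X)\le\Psi_0+\eta$ form a compact set. By the choice of $\eta$, the continuous function $\sigma_d(X)^2+\rho(X,\Pi)$ does not vanish on it. It is therefore at least some $c_0>0$ there.

Let $\Pi_n$ project onto the column space of $V_n$, and let $\rho_n=\rho(X_n,\Pi_n)$. We have $q|E_n\Pi_n|^2\le|E_nV_n|^2$ and $|E_n^TX_n|^2\le Ct_n|E_n^TU_n|^2$. So (14) gives

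$$\sum_n\frac{\gamma_n}{t_n}\rho_n<\infty . \tag{15}$$

By Kronecker's lemma, $\sum_{k<n}\gamma_k\rho_k=o(t_n)$. Lemmas 2 and 4 now yield

$$\phi_n\ge q+\frac\delta d\sum_{k<n}\gamma_k(c_0-\rho_k)=\frac{\delta c_0}{d}\,t_n-o(t_n).$$

Together with (13) and Lemma 1, this shows that the eigenvalues of $H_n/t_n$ stay in a compact subinterval of $(0,\infty)$. It also shows that $T_n\to0$ and, by (10), that $G_n\to0$. Since $\Psi_n$ converges, so does $L(X_n)$.

*Step 3: the predictions converge.* Let $Y(\Pi)$ be the unique minimizer of $L$ on the subspace $\{X:X\Pi=X\}$. It depends continuously on $\Pi$ and satisfies $(P-A\circ Y(\Pi))\Pi=0$. Write $Y_n=Y(\Pi_n)$. Then

$$\delta|X_n-Y_n|^2\le\langle A\circ(X_n-Y_n),X_n-Y_n\rangle=-\langle E_n\Pi_n,X_n-Y_n\rangle ,$$

and the middle expression equals $2(L(X_n)-L(Y_n))$. Hence

$$\tfrac\delta2|X_n-Y_n|^2\le L(X_n)-L(Y_n)\le\frac{\rho_n}{2\delta}. \tag{16}$$

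The map $X\mapsto E^TX$ is Lipschitz on bounded sets, so it follows that $\rho(Y_n,\Pi_n)\le C\rho_n$.

By Step 2, the matrices $\hat K_n=K_n/t_n$ stay in a compact set of positive semidefinite matrices of rank exactly $d$. On this set, the projection onto the range is continuous. Let $\zeta_n$ be the error of Lemma 2 for $K$. Then

$$\hat K_{n+1}-\hat K_n=\frac{\gamma_n}{t_{n+1}}(\dot K_n-\hat K_n)+\frac{\zeta_{n+1}-\zeta_n}{t_{n+1}} .$$

Here $\dot K_n=F_n^TX_n+X_n^TF_n$ is bounded. The last terms form a convergent series by Abel's test, and $\sum\gamma_n/t_{n+1}=\infty$ because $t_n\to\infty$. Lemma 3 and (15) therefore give $\rho(Y_n,\Pi_n)\to0$.

So every accumulation point of the bounded sequence $Y_n$ lies in the finite set $\mathcal C$. Also $Y_{n+1}-Y_n\to0$, since $\hat K_{n+1}-\hat K_n\to0$. Thus $Y_n$ converges to some $X_*\in\mathcal C$. As $L(Y_n)\le L(X_n)\le\Psi_0+\eta$, the matrix $X_*$ has rank $d$.

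Now $L(X_n)-L(Y_n)$ converges, and (15) gives $\liminf\rho_n=0$. By (16), the limit is zero and $X_n\to X_*$. By Lemma 1, the local predictions have the same limit.

*Step 4: the limits of the factors.* At $X_*$ we have $E^TX_*=0$ and $F=E+\Lambda X_*$. So (4) gives the first limit in (8). Consequently

$$\frac{V_n}{\sqrt{t_n}}\,\big(I-2t_nU_n^T\Lambda U_n\big)\,\frac{V_n^T}{\sqrt{t_n}}=\frac{K_n}{t_n}-2X_n^T\Lambda X_n\to0 .$$

By Step 2, $\sigma_d(V_n)/\sqrt{t_n}$ is bounded away from zero, and the second limit follows. □

We next discuss when the assumptions hold. Let $a_u>0$ be the probability that user $u$ is active.

- In the discarding variant, suppose that the negative samples are drawn uniformly from the catalogue and $m\ge1$ of them are withheld at random. Then Assumption 2 holds with $\delta_u=a_um/M$, for arbitrary visits and ratings.
- In the keeping variant, suppose that $(i,\mathcal N,\mathcal W)$ is independent of the active user and each item is withheld with the same probability $w>0$. Then it holds with $\delta_u=wa_u(1-a_u)$. The ratings may depend on the user and the item in any way.

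Both cases allow $\mathcal W=\mathcal N$, where only the visited item is sent. Assumption 3 is verified for generic ratings in Section 6.1.

It was suggested in [3] that if the peer-to-peer parameters diverge, the centralized ones are likely to diverge too. Here this is not so. With the same $A$, $P$ and starting point, the centralized algorithm has $\dot L\le0$ and $\dot Q=0$. Apply the argument of Step 1 to $L$ and the entries of $Q$. With probability tending to one, $X$ and $Q$ stay bounded and $Q$ stays positive definite. By (7), both $G$ and $H=Q+G$ then stay bounded.

Finally, (8) determines the effective learning rates, by which we mean $\gamma_n$ times the Hessian of the loss in one latent vector. Let $\alpha<1$, so that $\gamma_n/t_n\sim(1-\alpha)/n$. For item $j$ the effective rate is $\gamma_n\sum_uA_{uj}U_uU_u^T$. Up to factors $1+o(1)$, its eigenvalues lie between

$$\frac{1-\alpha}{2n}\min_u\frac{A_{uj}}{\delta_u}\qquad\text{and}\qquad\frac{1-\alpha}{2n}\max_u\frac{A_{uj}}{\delta_u}.$$

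These bounds depend neither on $\gamma$ nor on the ratings. For a user, all eigenvalues of the effective rate are of order $\gamma_nt_n\asymp n^{1-2\alpha}$. Thus withholding turns the common schedule $n^{-\alpha}$ into a $1/n$ schedule for the items and a larger rate for the users.

## 6. GENERIC RATINGS

In this section $A$ and $D$ are fixed, and "almost every $P$" refers to Lebesgue measure. Neither $A$ nor $D$ depends on the ratings. So if all visit probabilities are positive, this means almost every matrix of mean ratings.

We use the following facts about semi-algebraic sets [5]. A semi-algebraic map does not increase dimension. If all its non-empty fibres have dimension $k$, then the dimension of its domain is $k$ plus that of its image. Sets of dimension zero are finite, and sets of less than full dimension have measure zero.

### 6.1 Non-degeneracy

The finiteness argument below is the usual one for critical points of a distance function [6].

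**LEMMA 5.** *For almost every $P$, the set $\mathcal C$ is finite. If $N\ge M$, then for almost every $P$ all its elements have rank $d$.*

PROOF. For $k\le d$, let

$$\mathcal T_k=\{(X,E):\ \operatorname{rank}X=k,\ EX^T=0,\ E^TX=0\}.$$

For a given $X$, the matrix $E$ is an arbitrary linear map between the orthogonal complements of the row and column spaces of $X$. Hence

$$\dim\mathcal T_k=k(N+M-k)+(N-k)(M-k)=NM .$$

Each $X\in\mathcal C$ of rank $k$ gives a point of $\mathcal T_k$ in the fibre over $P$ of the map $(X,E)\mapsto A\circ X+E$. The matrices $P$ with a fibre of positive dimension form a set of dimension less than $NM$. This proves the first claim.

If $X\in\mathcal C$ has rank $k<d$ and $N\ge M$, then $EV=0$ gives $\operatorname{rank}E\le M-d<\min(N-k,M-k)$. Such pairs form a subset of $\mathcal T_k$ of dimension less than $NM$, and its image has measure zero. □

Thus, with at least as many users as items, Assumption 3 generically holds at every starting point with $Q_0\succ0$. For $N<M$, it generically holds when $\Psi_0$ is below the best loss attainable with rank $d-1$.

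### 6.2 Non-uniform withholding

The uniformity in Assumption 2 is necessary for reaching a centralized solution.

**THEOREM 3.** *Let $d<M$, and suppose that some row of $D$ is not constant. For almost every $P$, the event that $U_n$ is bounded and the predictions converge to an element of $\mathcal C$ of rank $d$ has probability zero.*

PROOF. Suppose that the event occurs with limit $X$, and let $\Pi$ project onto the row space of $X$. For large $n$, the row space of $X_n$ equals the range of $K_n$, and the projections onto these spaces tend to $\Pi$. So (4) gives $(I-\Pi)F^TX=0$ almost surely. Since $E^TX=0$,

$$(I-\Pi)(D\circ X)^TX=0 . \tag{17}$$

We claim that (17) fails for some matrix of rank $d$. Choose $u,j,k$ with $D_{uj}\ne D_{uk}$. Let $v\in\mathbb R^M$ be the indicator vector of $\{j,k\}$, and let $y$ be its entrywise product with row $u$ of $D$. Then $y$ is not a multiple of $v$. As $d<M$, some $d$-dimensional subspace contains $v$ but not $y$. Let $\Pi$ project onto it.

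If row $u$ of $X$ is $v^T$ and the other rows vanish, the left side of (17) is $(I-\Pi)yv^T\ne0$. It remains non-zero after a small perturbation of $X$ that makes its row space the whole subspace. This proves the claim.

Since $d<M$, the matrices of rank $d$ form a connected analytic manifold. On it, (17) is an analytic and semi-algebraic condition, so its solutions form a subset of smaller dimension. The corresponding part of $\mathcal T_d$ has dimension less than $NM$, and almost every $P$ lies outside its image. □

### 6.3 Biases

The model of [3] also has user and item biases. They are trained on the same residuals as the latent vectors, and each item bias is sent together with its vector. For this model we obtain a weaker conclusion than divergence, but with no exception for collapse.

**THEOREM 4.** *Consider the model with biases, and let $D\ne0$. For almost every $P$, the mean field has no zero, and the parameters converge with probability zero.*

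PROOF. Now $X=UV^T+b\mathbf 1^T+\mathbf 1b'^T$, where $b$ holds the user biases and $b'$ the $\pi$-averaged item biases. Stop when some parameter exceeds $R$ in absolute value or some item is overdue. The proof of Lemma 1 then applies with $t_n$ replaced by $1$. It gives the mean field (2), extended by $\dot b=E\mathbf 1$ and $\dot b'=F^T\mathbf 1$.

As in Lemma 2, on a bounded run the parameters differ from the sum of their mean field steps by an almost surely convergent sequence. Since $\sum\gamma_n=\infty$, any limit must be a zero of the mean field, that is,

$$E\,[V,\mathbf 1]=0,\qquad F^T[U,\mathbf 1]=0 . \tag{18}$$

In particular, $\langle D,X\rangle=\mathbf 1^T(F-E)\mathbf 1=0$.

Let $X^c$ be $X$ with its rows and columns centered, and let $k$ be its rank. The matrices $X$ with a given $k$ form a set of dimension $N+M-1+k(N+M-2-k)$. This set is invariant under adding multiples of $\mathbf 1\mathbf 1^T$, and $\langle D,\mathbf 1\mathbf 1^T\rangle>0$. So the condition $\langle D,X\rangle=0$ lowers its dimension by one.

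The row space of $X^c$ and the vector $\mathbf 1$ span a subspace of dimension $k+1$ in the column space of $[V,\mathbf 1]$. By (18), $E$ vanishes on it. Likewise, $E^T$ equals $-(D\circ X)^T$ on the span of $\mathbf 1$ and the columns of $X^c$. For a given $X$, these conditions leave at most $(N-k-1)(M-k-1)$ dimensions for $E$. The possible pairs $(X,E)$ therefore lie in a set of dimension at most

$$N+M-2+k(N+M-2-k)+(N-k-1)(M-k-1)=NM-1 .$$

Taking the union over $k$, the matrices $P=A\circ X+E$ that admit a zero form a set of measure zero. □

## 7. CONCLUSIONS

We determined the long-run effect of withholding negative samples in peer-to-peer matrix factorization. Any amount of lost updates forces either unbounded parameters or a collapse of the affected predictions. Under uniform losses and the conditions of Theorem 2, the divergence does not harm the predictions: they reach a stationary point of the centralized loss, while the user vectors become isotropic. Under non-uniform losses, the centralized solutions are generically not reached.

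The analysis assumes broadcasting to all users, learning rates with $\alpha>3/4$, and negative samples that do not depend on the current model. Theorem 2 concerns the model without biases, and it does not assert that its limit is a local minimum.

The experiments in [3] used biases, a constant learning rate and model-dependent sampling, so our results do not establish the cause of the gain observed there. They do suggest one. Withholding speeds up the users and slows down the items, which should help when users change faster than items do. We have not tested this. It could be checked by giving the centralized algorithm the effective learning rates found in Section 5.
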